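# The Minimax Exponents of Tame Sequential Decision Problems with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast minimax regret can grow in a sequential decision problem with bounded drift, finitely many regret criteria, and hidden outcomes observed through finitely many signals. Regret is the largest expected cumulative drift against an adaptive adversary who may stop the game. No convexity is assumed. We prove that if the problem is definable in an o-minimal structure, then one plus its minimax regret over $T$ rounds is $T^{\alpha+o(1)}$ for some $\alpha$. In a polynomially bounded structure, the possible values of $\alpha$ are exactly the elements of its field of exponents in $[0,1]$. In particular, $\alpha$ is rational for every finite partial-monitoring game, whatever finite family of criteria defines the regret. The same holds for the value of every finite almost-fair repeated game with incomplete information on one side. The proof first shows that convex potentials are minimax optimal up to a factor linear in the number of criteria, and then determines the growth of the best potential.

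**Keywords:** potential functions, minimax regret, partial monitoring, generalized regret, Bregman divergences, o-minimal structures

## 1. Introduction

Consider the following game between a decision maker and an adversary. It is specified by nonempty sets $\mathcal Z,\mathcal A,\mathcal O,\mathcal Y$, a *drift function* $\mathbf r:\mathcal Z\times\mathcal A\times\mathcal O\times\mathcal Y\to\mathbb R^N$, and signal probabilities $p_1,\dots,p_m$ defined on the same domain.

In round $t$ the adversary announces side information $z_t\in\mathcal Z$, and the decision maker picks $a_t\in\mathcal A$. The adversary then picks an *open outcome* $o_t\in\mathcal O$ and a *hidden outcome* $y_t\in\mathcal Y$. A signal $s_t$ is drawn, equal to $s$ with probability $p_s(z_t,a_t,o_t,y_t)$, and the decision maker sees only $o_t$ and $s_t$. The regret vector starts at $\mathbf R_0=\mathbf 0$ and moves to $\mathbf R_t=\mathbf R_{t-1}+\mathbf r(z_t,a_t,o_t,y_t)$.

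Decisions are deterministic functions of the observations. Randomized play is modelled by letting $a_t$ be a mixed action and letting the signal report the action drawn. The adversary knows the whole past and ends the game at a stopping time $\tau\ge0$. The *minimax regret* is

$$V_T=\inf_{\text{strategies}}\ \sup_{\text{adversaries},\ \tau\le T}\ \max_{1\le i\le N}\ \mathbb E\,R_{i,\tau}.$$

Suppose that, for each $i$, the adversary can keep the expected drift of coordinate $i$ nonnegative, for instance through an outcome with zero drift. Then stopping is of no use to it, and $V_T$ is the minimax regret at the fixed horizon $T$.

**Example.** With open outcomes and $m=1$, this is the abstract problem of Cesa-Bianchi and Lugosi (2003), and $V_T$ is the best worst-case bound on $\max_{t\le T}\max_iR_{i,t}$. The side information may carry expert advice and activation values, which gives external, internal, specialist and generalized regret. Hidden outcomes add bandit feedback and partial monitoring.

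Cesa-Bianchi and Lugosi derive many regret bounds from one argument about potentials. This raises two questions. Are potentials enough to attain the minimax rate of every such problem? And which rates exist? We use two assumptions.

1. **Finiteness.** The numbers $N$ and $m$ are finite and $\mathbf r$ is bounded. This is assumed throughout.
2. **Tameness.** The four sets and the functions $\mathbf r,p_1,\dots,p_m$ are definable in an o-minimal structure on the real field. This is needed only for the second question.

An o-minimal structure is a class of subsets of Euclidean spaces that contains the semi-algebraic sets, is closed under Boolean operations, products and projections, and whose subsets of the line are finite unions of points and intervals (van den Dries, 1998). It is *polynomially bounded* if every definable function of one variable grows at most polynomially. Its *field of exponents* $\mathbb K$ consists of the $q$ for which $t\mapsto t^q$ is definable on $(0,\infty)$.

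The semi-algebraic structure, which covers all finite games, is polynomially bounded with $\mathbb K=\mathbb Q$. So is its extension by analytic functions restricted to compact boxes. Adding $\exp$ and $\ln$ preserves o-minimality (van den Dries and Miller, 1996).

We show that convex potentials always attain the minimax rate. We then show that every tame problem has a minimax exponent, and that in a polynomially bounded structure these exponents form exactly the set $\mathbb K\cap[0,1]$.

**Remark.** Earlier classifications concern particular regrets or particular rates. For external regret in finite partial-monitoring games, the exponents are $0$, $1/2$, $2/3$ and $1$ (Bartók et al., 2014). Lattimore (2022) characterizes the rate of finite-action games by an information ratio, for external regret with arbitrary outcome sets and for Rustichini's regret with finite ones. He finds every exponent in $[1/2,1]$ in the first case and an example with exponent $4/7$ in the second. Perchet and Mannor (2013) study fast and slow rates in the approachability problem of Blackwell (1956). Sandomirskiy (2018) gives conditions for bounded and for $\sqrt T$ growth in almost-fair games. Dann et al. (2024) show that the usual reduction of vector-payoff problems to external regret does not preserve rates.

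Real algebraic and o-minimal methods were used for stochastic games with finitely many states by Bewley and Kohlberg (1976) and Bolte et al. (2015). There the discounted value is itself definable. Here the unknown is a convex function on a simplex, and even finite games lead to non-algebraic limits (Mertens and Zamir, 1976). Most of our work goes into finding a definable quantity with the same exponent.

Section 2 states the main theorem and reduces it to a statement about potentials. Sections 3 and 4 develop the geometric tools, and Section 5 completes the proof. Section 6 contains applications and examples.

## 2. General bounds

**Theorem 1.** *Consider a problem satisfying the finiteness and tameness assumptions.*

*(a) The limit $\alpha=\lim_{T\to\infty}\ln(1+V_T)/\ln T$ exists and lies in $[0,1]$.*

*(b) If the structure is polynomially bounded, then $\alpha\in\mathbb K$. If in addition $\alpha<1$, then $1+V_T\ge cT^\alpha$ for some $c>0$.*

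*(c) Every $\alpha\in\mathbb K\cap[0,1]$ is the exponent of a problem definable in the structure.*

By duplicating a coordinate we may assume $N\ge2$. We replace the horizon by a charge of $\varepsilon$ per round and define

$$W(\varepsilon)=\inf_{\text{strategies}}\ \sup_{\text{adversaries},\ \tau\text{ bounded}}\ \max_i\ \mathbb E\,[R_{i,\tau}-\varepsilon\tau]\ \in[0,\infty].$$

Then

$$V_T\le W(\varepsilon)+\varepsilon T,\qquad W\Big(\frac{1+V_T}{T}\Big)\le1+V_T. \tag{1}$$

The first inequality is immediate. For the second, restart a nearly optimal strategy every $T$ rounds. This gives $\mathbb ER_{i,\tau}\le(1+V_T)\,\mathbb E\lceil\tau/T\rceil$.

Vector inequalities are coordinatewise. A set $\mathcal W\subset\mathbb R^N$ *$\varepsilon$-generates* a vector $\mathbf w$ if

$$\forall z\ \exists a\ \forall o\ \exists\mathbf w_1,\dots,\mathbf w_m\in\mathcal W\ \forall y:\qquad \mathbf w+\mathbf r\le\sum_sp_s\mathbf w_s+\varepsilon\mathbf 1, \tag{2}$$

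where $\mathbf r$ and $p_s$ are evaluated at $(z,a,o,y)$. Let $\Delta$ be the probability simplex of $\mathbb R^N$. For $h:\Delta\to\mathbb R$, define the convex set

$$K_h=\{\mathbf w:\ \lambda\cdot\mathbf w\le h(\lambda)\text{ for all }\lambda\in\Delta\}.$$

We call $h$ *$\varepsilon$-good at $\lambda$* if $K_h$ $\varepsilon$-generates some $\mathbf w\in K_h$ with $\lambda\cdot\mathbf w\ge h(\lambda)-\varepsilon$. Such a $\mathbf w$ is a *witness*. Let $\omega(\varepsilon)\in[0,\infty]$ be the infimum of the $M$ for which some convex $h:\Delta\to[0,M]$ is $\varepsilon$-good everywhere.

**Theorem 2.** *The following hold under the finiteness assumption alone.*

*(a) If $W(\varepsilon)<\infty$, then some convex $h:\Delta\to[0,W(\varepsilon)]$ is $\varepsilon$-good everywhere.*

*(b) Any $h:\Delta\to[0,M]$ that is $\varepsilon$-good everywhere yields a strategy with $\mathbb ER_{i,\tau}\le NM+(2N+1)\varepsilon\,\mathbb E\tau$ for all $i$ and all bounded $\tau$.*

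*Hence $\omega(\varepsilon)\le W(\varepsilon)$ and $W((2N+1)\varepsilon)\le N\omega(\varepsilon)$.*

**Remark.** The strategy in (b) maintains a regret estimate $\mathbf w$ and keeps the convex potential $\Phi(\mathbf w)=\sup_\lambda(\lambda\cdot\mathbf w-Nh(\lambda))$ nonpositive. By (1), a strategy of this kind has regret at most $(3N+1)(1+V_T)$. Whether $\mathbf w$ is a witness depends only on the function $\lambda'\mapsto h(\lambda')-\lambda'\cdot\mathbf w$, which is a Bregman divergence when $\mathbf w$ is tangent to $h$. In this sense divergences are not confined to weighted average predictors, a point raised by Cesa-Bianchi and Lugosi (2003, Section 4.3).

Condition (2) is the self-generation of Abreu et al. (1990), and the passage to $h$ is the duality of De Meyer (1996). Convexity of the problem is avoided by an argument of Shapley–Folkman type (Starr, 1969). For related uses of potentials, see Srebro et al. (2011), Foster et al. (2018), and Lattimore and György (2021).

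*Proof.* (a) Let $\mathcal W$ consist of the $\mathbf w$ for which some strategy ensures $w_i+\mathbb E[R_{i,\tau}-\varepsilon\tau]\le0$ for all $i$ and all adversaries. Its elements are nonpositive, and it contains $-M\mathbf 1$ for every $M>W(\varepsilon)$.

Take $\mathbf w\in\mathcal W$ with its strategy, and let $a$ be the first decision in response to $z$. Given $o$ and $s$, let $-w_{s,i}$ be the supremum of $\mathbb E[R_{i,\tau}-\varepsilon\tau]$ against the continuation strategy. The adversary can play any $y$ and then continue nearly optimally for coordinate $i$. This gives the inequality in (2). It also shows that $\mathbf w_s$ is finite, and so lies in $\mathcal W$, whenever $p_s>0$ for some $y$. For the other signals put $\mathbf w_s=\mathbf w$.

Thus $\mathcal W$ $\varepsilon$-generates each of its elements. The convex function $h(\lambda)=\sup_{\mathbf w\in\mathcal W}\lambda\cdot\mathbf w$ has $K_h\supset\mathcal W$, so it is $\varepsilon$-good everywhere. Its values lie in $[-W(\varepsilon),0]$, and adding a constant preserves goodness.

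(b) Fix $\mathbf v\in K_h$. As $\mathbf w$ runs over all witnesses, the compact convex sets $\{\lambda\in\Delta:\lambda\cdot\mathbf w\le\lambda\cdot\mathbf v-2\varepsilon\}$ have empty intersection. By Helly's theorem, so do the sets of some $N$ witnesses $\mathbf w^1,\dots,\mathbf w^N$. The minimax theorem gives convex weights $c_j$ with $\sum_jc_j\mathbf w^j\ge\mathbf v-2\varepsilon\mathbf 1$. We may assume $c_1\ge1/N$. Then

$$N\mathbf v\le\mathbf w^1+\mathbf v'+2N\varepsilon\mathbf 1,\qquad\text{where }\ \mathbf v'=N\sum_jc_j\mathbf w^j-\mathbf w^1\in(N-1)K_h.$$

Apply (2) to $\mathbf w^1$ and add $\mathbf v'$ to each continuation vector. This shows that $NK_h$ $(2N+1)\varepsilon$-generates $N\mathbf v$.

The strategy starts at $\mathbf 0\in NK_h$, plays the decision supplied by (2), and moves to the continuation vector of the observed signal. In each round, every coordinate of its state increases in conditional expectation by at least the drift minus $(2N+1)\varepsilon$. No coordinate ever exceeds $NM$. Optional stopping finishes the proof. □

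The core of the paper is the next statement, proved in Section 5.

**Theorem 3.** *For a tame problem, $\beta=\lim_{\varepsilon\to0}\ln(1+\omega(\varepsilon))/\ln(1/\varepsilon)$ exists in $[0,\infty]$. If the structure is polynomially bounded and $0<\beta<\infty$, then $\beta\in\mathbb K$ and $\omega(\varepsilon)\ge c\varepsilon^{-\beta}$ for some $c>0$ and all small $\varepsilon$.*

*Proof of Theorem 1.* By Theorem 2, the conclusions of Theorem 3 hold for $W$ as well. Put $\varepsilon_T=(1+V_T)/T$.

If $\beta<\infty$, let $\alpha=\beta/(1+\beta)$. Taking $\varepsilon=T^{-1/(1+\beta)}$ in (1) gives $1+V_T\le T^{\alpha+o(1)}$, so $\varepsilon_T\to0$. The second inequality in (1) then gives $2+V_T\ge\varepsilon_T^{-\beta+o(1)}$, that is, $1+V_T\ge T^{\alpha-o(1)}$. When $W(\varepsilon)\ge c\varepsilon^{-\beta}$, it gives $(1+V_T)^{1+\beta}\ge cT^\beta$ for large $T$. For $\beta=0$, part (b) is trivial.

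If $\beta=\infty$, then for each $b$ there is $c_b>0$ with $W(\varepsilon)\ge\varepsilon^{-b}$ for $\varepsilon\le c_b$. Hence $1+V_T\ge\min\{c_bT,T^{b/(1+b)}\}$. Since $V_T=O(T)$, we get $\alpha=1$.

Part (c) is proved in Section 6.3. □

## 3. Local potentials

Say that $f$ *dominates* $g$ at $\lambda$ if $f-g$ has an affine minorant on $\Delta$ that agrees with $f-g$ at $\lambda$.

**Lemma 1.** *If $g$ is $\varepsilon$-good at $\lambda$ and $f$ dominates $g$ at $\lambda$, then $f$ is $\varepsilon$-good at $\lambda$.*

*Proof.* Write the minorant as $\lambda'\mapsto\lambda'\cdot\mathbf v$. Then $K_g+\mathbf v\subset K_f$, and (2) is invariant under translation. So if $\mathbf w$ is a witness for $g$, then $\mathbf w+\mathbf v$ is one for $f$. □

Let $d=N-1$. For $\mu$ in the relative interior of $\Delta$, the map $\lambda\mapsto\xi=(\lambda_i/\mu_i-1)_i$ sends the affine hull of $\Delta$ onto $\mu^\perp$. A *frame* is a choice of $\mu$ and of an orthonormal basis of $\mu^\perp$. It identifies the affine hull with $\mathbb R^d$ so that $\Delta$ contains the unit ball. Let $B$ be the ball of radius $1/4$ about the origin. A function on $\mathbb R^d$ is called good if its restriction to $\Delta$ is.

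**Lemma 2.** *(a) If $M>\omega(\varepsilon)$, then in every frame some $6M$-Lipschitz function on $\mathbb R^d$ is $\varepsilon$-good throughout $B$.*

*(b) If in every frame some convex $L$-Lipschitz function on $\mathbb R^d$ is $\varepsilon$-good throughout $B$, and $\varepsilon\le1/2$, then $\omega(2\varepsilon)=O(L\ln^N(1/\varepsilon))$.*

*Proof.* (a) Let $h:\Delta\to[0,M]$ be convex and $\varepsilon$-good everywhere. It is $2M$-Lipschitz on $\{|x|\le1/2\}$. Put $g=\min\{M,\,h+4M(|x|-1/4)_+\}$ on that ball and $g=M$ elsewhere. Then $g$ is $6M$-Lipschitz, and $g\ge h$ on $\Delta$ with equality on $B$. Apply Lemma 1.

(b) Let $G$ be the function given for a frame. Extend it from $\mu^\perp$ to $\mathbb R^N$ by orthogonal projection. The function $G_1(\xi)=G(\xi)-L\sum_i\xi_i$ is convex and coordinatewise nonincreasing. Hence $G_2(\xi)=G_1(\min\{\xi,\mathbf 1\})$ is convex, is at least $G_1$, and equals $G_1$ on $B$. By Lemma 1 it is $\varepsilon$-good on $B$. Its oscillation on $\Delta$ is $O(L)$, because $\xi\ge-\mathbf 1$ there.

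Let $\bar r\ge1$ bound all $|r_i|$, and put $\gamma=\varepsilon/(2\bar r)$ and $P=(1-\gamma)I+(\gamma/N)\mathbf 1\mathbf 1^\top$. A grid of mesh $1/(10N)$ in the variables $\ln\lambda_i$ shows that $P\Delta$ is covered by the balls $B$ of $O(\ln^N(1/\varepsilon))$ frames. By Lemma 1, the sum $f$ of their functions $G_2$ is $\varepsilon$-good on $P\Delta$.

Put $h(\lambda)=f(P\lambda)$, so that $PK_f\subset K_h$. Multiply (2) by $P$ and use $P\mathbf r\ge\mathbf r-\varepsilon\mathbf 1$. This shows that a witness $\mathbf w$ for $f$ at $P\lambda$ gives a witness $P\mathbf w$ for $h$ at $\lambda$, with tolerance $2\varepsilon$. Finally, shift $h$ to make its minimum zero. □

## 4. Boxes and their divergences

A *definable family* consists of the fibers of one definable set, or function, over a space of real parameters. In this section, implicit constants depend only on the families involved, and $|S|$ is the outer Lebesgue measure of $S$. We use the following known facts (van den Dries, 1998, unless noted).

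**(F1)** A first-order formula applied to definable families produces a definable family. In particular, goodness of a member of a definable family of functions is a definable condition on its parameters, the point, the frame and $\varepsilon$.

**(F2)** In a definable family, subsets of the line have boundedly many components, and functions of one variable have boundedly many intervals of monotonicity. A definable function on $\mathbb R^d$ is differentiable off a definable null set.

**(F3)** For a definable family of sets $S\subset\mathbb R^d$, there are $\ell\ge1$ and a definable family of $\ell$-Lipschitz functions $\mathbb R^{d-1}\to\mathbb R$ such that each boundary $\partial S$ is covered by at most $\ell$ of their graphs, each taken in suitable orthonormal coordinates. This is the L-regular decomposition with parameters of Kurdyka and Parusiński (2006), followed by McShane's extension formula. Consequently, the points of a fixed bounded set that lie within $\zeta$ of $\partial S$ have volume $O(\zeta)$.

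**(F4)** For a positive definable $f$ on an interval $(0,\varepsilon_0)$, the ratio $\ln f(\varepsilon)/\ln(1/\varepsilon)$ has a limit in $[-\infty,\infty]$, by l'Hôpital's rule and the definability of $\varepsilon f'/f$. In a polynomially bounded structure, $f(\varepsilon)\sim c\varepsilon^{-q}$ with $c>0$ and $q\in\mathbb K$ (Miller, 1994).

We define *boxes* recursively. The only box in $\mathbb R^0$ is the point, of volume $1$. A box in $\mathbb R^d$ has the form

$$Q=\{(x',x_d):\ x'\in Q',\ |x_d-f(x')|\le\delta_d\}$$

in some orthonormal coordinates, where $Q'$ is a box, $f:\mathbb R^{d-1}\to\mathbb R$ is Lipschitz, and $\delta_d>0$. Its *coordinates* $u_1,\dots,u_d$ are those of $Q'$ together with $u_d=x_d-f(x')$. Its *sides* are $\delta_1,\dots,\delta_d$. The map $x\mapsto u$ is bi-Lipschitz with Jacobian $\pm1$, so $|Q|=2^d\prod_k\delta_k$. In a *definable family of boxes*, the functions $f$ come from definable families and share a Lipschitz constant $\ell\ge1$.

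Let $\psi(\delta,t)=t^2/(\delta+|t|)$. Wherever $u$ is differentiable, the *divergence* of $Q$ at $x$ is

$$D^Q_x(v)=\sum_{k=1}^d\psi\big(\delta_k,\nabla u_k(x)\cdot v\big).$$

As a function of $t$, $\psi$ is even, convex and $1$-Lipschitz, with $\psi''=2\delta^2/(\delta+|t|)^3$. Shifting $t$ by at most $\delta$ changes $\psi''$ by a factor of at most $8$. Therefore

$$\tfrac18\,\psi(\delta,s)\le\psi(\delta,t+s)-\psi(\delta,t)-\psi'(\delta,t)s\le8\,\psi(\delta,s)\qquad\text{for }|t|\le\delta. \tag{3}$$

Also $\psi(\tilde\delta,ct)\le\max\{|c|,c^2\delta/\tilde\delta\}\,\psi(\delta,t)$. It follows that if $\tilde t_k=\sum_lc_{kl}t_l$, then

$$\sum_k\psi(\tilde\delta_k,\tilde t_k)\le d^3\,\max_{k,l}\max\Big\{|c_{kl}|,\ \frac{c_{kl}^2\,\delta_l}{\tilde\delta_k}\Big\}\ \sum_l\psi(\delta_l,t_l). \tag{4}$$

**Lemma 3.** *For every definable family of subsets $S$ of the unit ball, there are $c>0$ and a definable family of boxes with the following property. For $0<\zeta<1/2$, each $S$ is covered, up to volume $O(\zeta)$, by $O(\ln^d(1/\zeta))$ of these boxes. Each of them has sides in $[\zeta,O(1)]$ and satisfies $|S\cap Q|\ge c|Q|$.*

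*Proof.* We use induction on $d$, the case $d=0$ being trivial. For each graph $\Gamma$ from (F3) and each dyadic $\delta\in[\zeta,1]$, let

$$S_{\Gamma,\delta}=\{x\in S:\ \delta/2<\operatorname{dist}(x,\partial S)\le\delta,\ \operatorname{dist}(x,\Gamma)\le\delta\}.$$

These sets cover $S$ up to volume $O(\zeta)$. Let $S'$ be the projection of $S_{\Gamma,\delta}$ along the vertical direction of $\Gamma$, and cover $S'$ by boxes $Q'$ using the induction hypothesis. Over each $Q'$, build a box $Q$ around $\Gamma$ with last side $(2+\ell)\delta$. The uncovered part of $S_{\Gamma,\delta}$ has volume $O(\delta\zeta)$, and these volumes sum to $O(\zeta)$.

Above each point of $S'\cap Q'$, the set $S\cap Q$ contains a vertical segment of length $\delta$. So $|S\cap Q|\ge\delta|S'\cap Q'|\ge c|Q|$. □

The next lemma says that, on most of $Q$, the divergence $D^Q_x$ is essentially the largest Bregman divergence of a Lipschitz convex function. It is proved in the appendix.

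**Lemma 4.** *There is an integer $C$, depending only on $d$, with the following property. Given definable families of boxes $Q$ and of sets $U$, both statements below hold for all sufficiently small $\eta>0$.*

*(a) If $U\subset Q$ and $|U|\ge\eta|Q|$, then for every $1$-Lipschitz $g:\mathbb R^d\to\mathbb R$, definable or not, there are $x\in U$ and $\xi\in\mathbb R^d$ with*

$$g(x+v)\le g(x)+\xi\cdot v+\eta^{-C}D_x^Q(v)\quad\text{for all }v.$$

*(b) There is a convex $\eta^{-C}$-Lipschitz $H$ such that every $x\in Q$, outside a set of volume at most $\eta|Q|$, admits $\xi$ with*

$$H(x+v)\ge H(x)+\xi\cdot v+D_x^Q(v)\quad\text{for all }v.$$

*The functions $H$ and the exceptional sets lie in definable families.*

**Lemma 5.** *Let $Q$ and $\tilde Q$ come from definable families of boxes, and write $\nabla\tilde u_k=\sum_lc_{kl}\nabla u_l$ wherever the gradients exist. Then $c_{kl}=O(1)$ and $|\det(c_{kl})|=1$. For $\eta>0$, the bounds*

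$$|c_{kl}|\le\frac{\tilde\delta_k}{\eta\,\delta_l}\qquad\text{for all }k,l$$

*hold on $Q\cap\tilde Q$ outside a set of volume $O(\eta)|Q|$, which lies in a definable family.*

*Proof.* We have $c_{kl}=\partial\tilde u_k/\partial u_l$, which gives the first two claims. Along a line in the $u_l$ direction, (F2) splits $Q\cap\tilde Q$ into $O(1)$ intervals on which $\tilde u_k$ is monotone, and $|\tilde u_k|\le\tilde\delta_k$ on them. Hence $\int_{Q\cap\tilde Q}|c_{kl}|=O(\tilde\delta_k/\delta_l)|Q|$. Apply Markov's inequality and (F1). □

## 5. The exponent of the best potential

We now prove Theorem 3. The plan is to trap the difficulty of the problem in a decreasing sequence of sets, each contained in a box. The descriptions of these boxes may grow without bound. However, Lemma 5 controls a coefficient by a ratio of sides, whereas (4) needs only the square root of that ratio. This slack lets the directions of one fixed box serve for all later ones.

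Fix a finite $b>0$ that does not exceed $\limsup_{\varepsilon\to0}\ln(1+\omega(\varepsilon))/\ln(1/\varepsilon)$. We will construct a definable function $L^*$, with values in $[0,\infty]$, such that

$$L^*(\varepsilon)=O(\omega(\varepsilon))\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\frac{\ln(1+L^*(\varepsilon))}{\ln(1/\varepsilon)}\ge b. \tag{5}$$

This suffices. Near zero, $L^*$ is either always infinite or always finite, so by (F4) the upper limit in (5) is a limit. Thus the lower limit for $\omega$ is at least every such $b$, and $\beta$ exists. (If there is no such $b$, then $\beta=0$.) If $0<\beta<\infty$, take $b=\beta$. Then $1+L^*$ has exponent exactly $\beta$, and (F4) gives the remaining assertions.

### 5.1. Hard sets

Choose $\varepsilon_n\to0$ with $\omega(4\varepsilon_n)\ge\varepsilon_n^{-b+o(1)}$. By Lemma 2(b), there are frames in which every convex function that is $2\varepsilon_n$-good throughout $B$ has Lipschitz constant at least $\varepsilon_n^{-b+o(1)}$. We work in these frames.

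Until Section 5.5, every object is a sequence indexed by $n$, and we omit the index. Fix a nonprincipal ultrafilter on the indices. Inequalities are meant to hold for a set of indices in the ultrafilter. The *order* of $t\ge0$ is the limit $\operatorname{ord}t=\lim\ln t/\ln\varepsilon\in[-\infty,\infty]$ along it. A sequence of sets or boxes is *tame* if its terms belong to one definable family.

Put $K=b+d(b+2)$. For $U\subset B$, let

$$\kappa(U)=\inf_{G\text{ convex}}\Big(\operatorname{Lip}G+\varepsilon^{-K}\,\big|\{x\in U:\ G\text{ is not }\varepsilon\text{-good at }x\}\big|\Big).$$

Call $U$ *hard* if $\operatorname{ord}\kappa(U)\le-b$. Hard sets have three properties.

**(H1)** *If a hard set is a union of $\varepsilon^{-o(1)}$ sets, then one of them is hard.* Indeed, $\kappa$ is subadditive by Lemma 1, so we may select for each $n$ the piece with the largest $\kappa$.

**(H2)** *A hard set has $\operatorname{ord}|U|\le K-b$.* This follows by taking $G=0$.

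**(H3)** *The ball $B$ is hard.* Otherwise, for some $\theta>0$, a convex $\varepsilon^{-b+\theta}$-Lipschitz $G$ is $\varepsilon$-good on $B$ outside volume $\varepsilon^{d(b+2)}$. Every $x\in B$ then lies within $O(\varepsilon^{b+2})$ of a good point $x'\in B$. The witness at $x'$ defines an affine function that lies below $G$ on the unit ball and within $\varepsilon$ of $G$ at $x'$. Its slope is therefore at most $\operatorname{Lip}G+2\varepsilon$, so it is within $\varepsilon+O(\varepsilon^2)$ of $G$ at $x$. Thus $G$ is $2\varepsilon$-good throughout $B$, contrary to the choice of frames.

### 5.2. A decreasing sequence

Let $U_0=B$. Given a tame hard set $U_{j-1}$, the orders of the volumes of its tame hard subsets are bounded by (H2). Choose such a subset $U'$ for which $\operatorname{ord}|U'|$ exceeds the supremum minus $1/j$.

Apply Lemma 3 to $U'$ with $\zeta=\varepsilon^K$. By (H2) the uncovered part is not hard. So (H1) gives a tame box $Q_j$ such that $U_j=U'\cap Q_j$ is hard and $|Q_j|=O(|U'|)$. By the choice of $U'$,

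$$\text{no tame subset of }U_j\text{ of volume }O(\varepsilon^{1/j})\,|Q_j|\text{ is hard.} \tag{6}$$

The sides $\delta^j_k$ of $Q_j$ have orders in $[0,K]$. Restrict $j$ to an infinite set along which these orders converge, to limits $\sigma_1,\dots,\sigma_d$. Put

$$\theta_j=\frac1j+\sum_k\big|\operatorname{ord}\delta^j_k-\sigma_k\big|\ \longrightarrow\ 0 .$$

Fix one index, and denote its objects by $U_*,Q_*,u^*,\theta_*$. Choose it so large that

$$\sigma_k>\sigma_l\quad\text{implies}\quad\sigma_k-\sigma_l\ge(3d+8)\theta_*. \tag{7}$$

Combining the directions of $Q_*$ with the limiting sides, define

$$E_x(v)=\sum_k\psi\big(\varepsilon^{\sigma_k},\nabla u_k^*(x)\cdot v\big).$$

Say that a function $F$ of $v$ *passes at $x$* if $x+v\mapsto F(v)$ is $\varepsilon$-good at $x$. Now let $j$ be any later index with $\theta_j\le\theta_*$, and put

$$L=\varepsilon^{-b+(C+3)\theta_j},\qquad S=\{x\in U_*:\ E_x\text{ is defined and }LE_x\text{ does not pass at }x\}.$$

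The numbers $L$ and $\varepsilon^{\sigma_k}$ enter only as real parameters. Hence **$S$ belongs to a definable family that does not depend on $j$.**

### 5.3. The set $S\cap U_j$ is hard

Write $\nabla u^*_k=\sum_lc_{kl}\nabla u^j_l$, where $u^j$ are the coordinates of $Q_j$. Apply Lemma 5 with $Q=Q_j$, $\tilde Q=Q_*$ and $\eta=\varepsilon^{1/j}$. By (6), outside a subset of $U_j$ that is not hard,

$$|c_{kl}|\le\varepsilon^{\sigma_k-\sigma_l-3\theta_*}.$$

If $\sigma_k>\sigma_l$, then (7) gives $c_{kl}^2\le\varepsilon^{\sigma_k-\sigma_l}$. If $\sigma_k\le\sigma_l$, then $c_{kl}^2=O(1)=O(\varepsilon^{\sigma_k-\sigma_l})$. In both cases $c_{kl}^2\delta^j_l/\varepsilon^{\sigma_k}=O(\varepsilon^{-\theta_j})$, so (4) yields

$$E_x\le\varepsilon^{-2\theta_j}D_x^{Q_j}.$$

Take $H$ from Lemma 4(b) for $Q_j$ and $\eta=\varepsilon^{1/j}$. By (6), its exceptional set meets $U_j$ in a set that is not hard. At all remaining points of $U_j\setminus S$, the function $L\varepsilon^{-2\theta_j}H$ dominates $x+v\mapsto LE_x(v)$, so it is $\varepsilon$-good by Lemma 1. It is convex with Lipschitz constant at most $\varepsilon^{-b+\theta_j}$, so those points do not form a hard set either. By (H1), $S\cap U_j$ is hard.

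### 5.4. A box from a fixed family

Apply Lemma 3 to $S$ with $\zeta=\varepsilon^K$. By (H1) and (H2), there is a box $\tilde Q$ such that

$$S\cap\tilde Q\cap U_j\text{ is hard}\qquad\text{and}\qquad|S\cap\tilde Q|\ge c|\tilde Q|.$$

Both the constant $c$ and the definable family $\mathcal Q$ containing $\tilde Q$ are independent of $j$. Let $\tilde\sigma_k$ be the orders of the sides $\tilde\delta_k$ of $\tilde Q$.

We first locate these orders. Lemma 5 with $Q=Q_j$ and $\eta=\varepsilon^{1/j}$, together with (6), gives a point at which $|\partial\tilde u_k/\partial u^j_l|\le\tilde\delta_k/(\varepsilon^{1/j}\delta_l^j)$ for all $k,l$. This matrix has bounded entries and determinant $\pm1$. So, for some permutation $\pi$, all entries in positions $(k,\pi(k))$ are bounded away from zero. Hence $\tilde\sigma_k\le\sigma_{\pi(k)}+\theta_j$.

On the other hand, $S\subset Q_*$ gives $|\tilde Q|=O(|Q_*|)$, so $\sum_k\tilde\sigma_k\ge\sum_k\sigma_k-\theta_*$. Together these imply

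$$\sigma_{\pi(k)}-d\theta_*\le\tilde\sigma_k\le\sigma_{\pi(k)}+\theta_j,\qquad\operatorname{ord}\frac{|\tilde Q|}{|Q_*|}\le(d+1)\theta_*. \tag{8}$$

Next write $\nabla\tilde u_k=\sum_lc_{kl}\nabla u^*_l$, and apply Lemma 5 with $Q=Q_*$ and $\eta=\varepsilon^{(d+2)\theta_*}$. By (8), the exceptional set has volume $o(|\tilde Q|)$. So on at least half of $S\cap\tilde Q$,

$$|c_{kl}|\le\varepsilon^{\tilde\sigma_k-\sigma_l-(d+4)\theta_*}.$$

There are two cases.

- If $\sigma_{\pi(k)}>\sigma_l$, then (7) and (8) give $\tilde\sigma_k-\sigma_l\ge(2d+8)\theta_*$. Hence $c_{kl}^2\le\varepsilon^{\tilde\sigma_k-\sigma_l}$.
- If $\sigma_{\pi(k)}\le\sigma_l$, then $\sigma_l-\tilde\sigma_k\ge-\theta_j$ by (8), and $c_{kl}=O(1)$.

In both cases $c_{kl}^2\varepsilon^{\sigma_l}/\tilde\delta_k\le\varepsilon^{-3\theta_j/2}$. By (4), $D_x^{\tilde Q}\le\varepsilon^{-2\theta_j}E_x$ at these points. Since they belong to $S$, Lemma 1 shows that

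$$\varepsilon^{-b+(C+5)\theta_j}D^{\tilde Q}_x\ \text{ fails to pass on a subset of }\tilde Q\cap B\text{ of volume at least }\tfrac c2|\tilde Q|. \tag{9}$$

### 5.5. The definable lower bound

Now let $\varepsilon>0$, $L\ge0$, the frame and $Q\in\mathcal Q$ be arbitrary. Let $U$ be the set of $x\in Q\cap B$ at which $LD_x^Q$ is defined and does not pass. Let $\hat U\subset[-1,1]^d$ be its image under $x\mapsto(u_k/\delta_k)_k$. These sets form definable families. By (F3), there is $c'>0$ such that $\hat U$ contains a cube of side $c'$ whenever $|U|\ge\frac c2|Q|$.

Define $L^*(\varepsilon)$ as the supremum of the $L$ for which $\hat U$ contains a cube of side $c'$, for some frame and some $Q\in\mathcal Q$. The supremum of the empty set is taken to be $0$. By (F1), $L^*$ is definable.

By (9), for every sufficiently large $j$ in our infinite set,

$$L^*(\varepsilon_n)\ge\varepsilon_n^{-b+(C+5)\theta_j}$$

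for infinitely many $n$. The function $L^*$ does not depend on $j$, and $\theta_j\to0$. This proves the second part of (5).

For the first part, suppose $\hat U$ contains such a cube. Then $|U|\ge\eta|Q|$ for a fixed $\eta>0$, which we take small enough for Lemma 4(a). Given $M>\omega(\varepsilon)$, let $g$ be the $6M$-Lipschitz function of Lemma 2(a). If $L\ge6M\eta^{-C}$, then Lemma 4(a) gives $x\in U$ at which $x+v\mapsto LD_x^Q(v)$ dominates $g$. By Lemma 1 it passes at $x$, a contradiction. Hence $L^*(\varepsilon)\le6\eta^{-C}\omega(\varepsilon)$. This proves (5) and Theorem 3. □

## 6. Applications in prediction and game theory

### 6.1. Generalized regret under partial monitoring

Consider finite sets of actions, outcomes, side-information values and feedback symbols. The law of the feedback may depend on the side information, the action and the outcome. Let the $N$ regret increments be arbitrary functions of the same three variables. This includes internal and swap regret, specialists, and the generalized regret of Cesa-Bianchi and Lugosi (2003, Section 6.2).

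**Corollary 1.** *For every such game there is a rational $\alpha$ with $1+V_T=T^{\alpha+o(1)}$.*

*Proof.* Let $\mathcal A$ be the set of mixed actions, let the signal consist of the action drawn and the feedback, and let $\mathbf r$ be the expected increment. All the data are semi-algebraic, so Theorem 1 applies with $\mathbb K=\mathbb Q$. □

### 6.2. Repeated games with incomplete information

In the model of Aumann and Maschler (1995), a state $i\in\{1,\dots,N\}$ is drawn from $\lambda$ and told to the maximizer only. A finite matrix game $A^i$ is then played $T$ times. We let the minimizer observe their own action and a finite signal whose law depends on the two actions. The maximizer observes the whole past. Let $v_T(\lambda)$ be the value of the total payoff.

**Corollary 2.** *If each $A^i$ has value zero, then there is a rational $\alpha$ such that $1+v_T(\lambda)=T^{\alpha+o(1)}$ for every interior $\lambda$. In particular, this holds for every finite almost-fair game, that is, whenever $\sum_i\lambda_iA^i$ has value zero for all $\lambda$.*

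*Proof.* Let the minimizer be the decision maker, with $r_i$ the expected payoff in $A^i$. The maximizer can keep the expected drift of any one coordinate nonnegative, so $V_T$ is the minimax regret at the fixed horizon $T$. By Kuhn's theorem and the minimax theorem, it equals $\max_\lambda v_T(\lambda)$. Since $v_T$ is concave and nonnegative,

$$(\min_i\lambda_i)\,V_T\le v_T(\lambda)\le V_T.$$

Apply Corollary 1. □

### 6.3. Every admissible exponent occurs

*Proof of Theorem 1(c).* The constant drifts $\mathbf 0$ and $\mathbf 1$ give $\alpha=0$ and $\alpha=1$. Otherwise write $\alpha=1-1/(2q)$, so that $q>1/2$ and $q\in\mathbb K$.

Take $z\in[0,1]$, $a\in[-1,1]$, and a hidden outcome $y=\pm1$. The signal $s=\pm1$ has mean $z^qy$. The two criteria, indexed by $i=\pm1$, are

$$r_i=z\big((i-a)y-\tfrac12\big).$$

For the upper bound, start at $a=0$. In rounds with $z\ge\varepsilon$, replace $a$ by the projection of $a+\eta z^{1-q}s$ onto $[-1,1]$, where $\eta=\varepsilon^{2q-1}$. Expanding $(a-i)^2$ and summing over these rounds gives

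$$\sum z^{1-q}s\,(i-a)\le\frac1{2\eta}+\frac\eta2\sum z^{2-2q}\le\frac1{2\eta}+\frac12\sum z.$$

The estimate $z^{1-q}s$ has conditional mean $zy$, and every other round contributes at most $2z\le2\varepsilon$. Hence $V_T\le\varepsilon^{1-2q}/2+2\varepsilon T$, which is $O(T^\alpha)$ for $\varepsilon=T^{-1/(2q)}$.

For the lower bound, draw $i$ uniformly, play $y=i$ throughout, and fix $z$ with $z^{2q}\le1/(24T)$. The two laws of the signal sequence have relative entropy at most $3Tz^{2q}\le1/8$. Pinsker's inequality gives $\mathbb E[ia_t]\le1/4$, so $V_T\ge zT/4$. The largest admissible $z$ gives $V_T=\Omega(T^\alpha)$. □

**Remark.** Tameness cannot be dropped. In this example, restrict $z$ to the sequence $z_1=1/2$, $z_{n+1}=z_n^{n+1}$. At $T=\lfloor z_n^{-2q}/24\rfloor$ the lower bound is still of order $T^\alpha$. At $T=\lfloor1/z_{n+1}\rfloor$, the strategy with $\varepsilon=z_n$ has regret at most $z_n^{1-2q}/2+2=T^{o(1)}$. So no exponent exists.

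Theorem 1 does not identify the subpolynomial factor in the upper bound, and its proof gives no procedure for computing $\alpha$. We do not know whether, for finite games, that factor is always bounded by a power of $\ln T$.

## Appendix

*Proof of Lemma 4.* Part (a) uses the device of touching a function from above, familiar from viscosity solutions (Crandall et al., 1992).

We use induction on $d$. For $d=0$, take $C=0$. Let $Q$ be built from $Q'$, an $\ell$-Lipschitz $f$, and the side $\delta$. Write $D'$ for the divergence of $Q'$, and $C'$ for the exponent in dimension $d-1$. The induction hypothesis is always applied with $\eta^3$ in place of $\eta$. Put $M=\ell\eta^{-3C'}$.

For each sign, the points of $Q'$ at which the conclusion of (a) fails for $\pm f/\ell$ lie in a definable family of sets. By induction, each such set has volume less than $\eta^3|Q'|$. Where $f$ is differentiable, the vector $\xi$ must be the gradient of $\pm f/\ell$, since $D'_{x'}(v')=O(|v'|^2)$. Hence, outside volume $2\eta^3|Q'|$,

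$$|f(x'+v')-f(x')-\nabla f(x')\cdot v'|\le MD'_{x'}(v')\qquad\text{for all }v'. \tag{10}$$

(a) Describe $U$ in the variables $(x',t)$, where $t=u_d$. Delete the fibers over which (10) fails, and the points within $\eta^2\delta$ of the boundary of their fiber. By (F2), this removes volume $O(\eta^2)|Q|$. By Fubini's theorem there is a level $t_0$ such that

$$U'=\{x':\ (10)\text{ holds and }\{x'\}\times[t_0-\eta^2\delta,\,t_0+\eta^2\delta]\subset U\}$$

has volume at least $\eta|Q'|/2$. The sets $U'$ lie in a definable family. Put

$$\chi(t)=2\psi(\eta^2\delta,t-t_0),\qquad \bar g(x')=\max_t\big[g(x',f(x')+t)-\chi(t)\big].$$

Since $|\chi'|\ge3/2$ when $|t-t_0|\ge\eta^2\delta$, the maximum is attained within $\eta^2\delta$ of $t_0$. The function $\bar g$ is $(1+\ell)$-Lipschitz.

Apply the induction hypothesis to $\bar g/(1+\ell)$ and $U'$, obtaining $x'\in U'$. Let $t$ be a maximizer at $x'$. Then $x=(x',f(x')+t)$ belongs to $U$. For any $v$, put $s=u_d(x+v)-t$. By (3), for some vector $\xi'$,

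$$\begin{aligned}g(x+v)&\le\bar g(x'+v')+\chi(t+s)\\&\le g(x)+\xi'\cdot v'+2MD'_{x'}(v')+\chi'(t)\,s+16\eta^{-2}\psi(\delta,s).\end{aligned}$$

By (10), $|s-\nabla u_d(x)\cdot v|\le MD'_{x'}(v')$. Since $|\chi'|\le2$ and $\psi$ is $1$-Lipschitz, the right side is at most $g(x)$, plus a linear function of $v$, plus $O(\eta^{-3C'-2})D_x^Q(v)$.

(b) Let $H'$ be the function given for $Q'$ by induction. Put $F=MH'$, and let $A$ be the supremum of the affine minorants of $F+f$.

Outside volume $3\eta^3|Q'|$, both (10) and the inequality for $H'$ hold. At such a point $x'$, let $\xi_F$ be the resulting subgradient of $F$. Then $F+f$ has an affine minorant of slope $\xi_A=\xi_F+\nabla f(x')$ that is exact at $x'$. Thus $A$ is finite and convex, $A(x')=F(x')+f(x')$, and $\xi_A$ is a subgradient of $A$ at $x'$. Every affine minorant of $F+f$ has slope at most $\operatorname{Lip}(F+f)$, so both $A$ and $F$ are $O(\eta^{-6C'})$-Lipschitz. Define

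$$\bar u(x)=x_d-A(x')+F(x'),\qquad H=8\psi(\delta,\bar u)+9(A+F)+H'.$$

The function $\psi(\delta,\cdot)$ is a supremum of affine functions with slopes in $[-1,1]$. Hence $H$ is a supremum of convex functions, and it is $O(\eta^{-6C'})$-Lipschitz.

Let $x\in Q$ lie over one of the points $x'$ above, so that $|\bar u(x)|\le\delta$. Let $e_A,e_F\ge0$ be the first-order remainders of $A$ and $F$ at $x'$ for the displacement $v'$, taken with respect to $\xi_A$ and $\xi_F$. Then

$$s=\bar u(x+v)-\bar u(x)=\nabla u_d(x)\cdot v-e_A+e_F.$$

By (3), after subtracting a linear function of $v$, the difference $H(x+v)-H(x)$ is at least

$$\psi(\delta,s)+e_A+e_F+D'_{x'}(v')\ \ge\ \psi(\delta,\nabla u_d(x)\cdot v)+D'_{x'}(v')=D_x^Q(v).$$

The exceptional set has volume at most $3\eta^3|Q|$. The construction is first-order, so the definability claims follow from (F1). For small $\eta$, both parts hold with $C=6C'+3$. □
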